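# Irreversible Promotion: How Fast Can an Agent Learn Without Regressing at Any State?

Claude

*Autonomous unpublished manuscript*

## Abstract

A verify-then-promote agent changes its policy only when a learned world model certifies the change. We ask what this costs when all evidence must come from episodes of the promoted policies. We consider tabular worlds with horizon $H$, unknown nonnegative rewards and a stop action, and Markov policies whose value may never decrease at any state. With three states per step and three actions besides stopping, every such learner needs $\exp(\Omega(\sqrt H))$ episodes to become near-optimal. This remains true if it need only retain a fixed fraction of each earlier value. We construct a matching learner, so the minimax cost is $\exp(\Theta(\sqrt H))$ for any fixed numbers, at least three, of states per step and ordinary actions. For an agent with $M$ separately monotone policies, the cost is $\exp(\Theta(\sqrt{H/M}))$ up to polynomial factors. Polynomial learning therefore requires a number of policies nearly linear in the horizon.

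## 1 Introduction

A world model lets an agent evaluate a change before adopting it. Dual-Frontier (Zhu et al., 2026) turns this into a learning rule: promote a candidate when its predicted advantage exceeds a certified error radius. Its closed-loop gate (Theorem 3 there) applies the test state by state. When the certificates are valid, no state loses value.

The finite-state certificates in that work come from an audit that can sample any state–action pair. Its progress result limits the number of large promotions and explicitly leaves the waiting time between them unbounded (Appendix F.2 there). An agent without such an audit learns about a state only if a policy it has already promoted goes there.

This raises the question we study: *how many episodes does an agent need if its policy may never regress at any state?* A gate that demands a strictly positive margin fails on the classical combination lock. That failure can be repaired if the agent may stop, because replacing stopping by acting never lowers a value. We determine how far any repair that preserves the statewise guarantee can go. Our contributions are:

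- **Irreversibility.** Every learner with a statewise monotone Markov policy needs $\exp(\Omega(\sqrt H))$ episodes in a world with three states per step. It may choose its initial policy and update after every episode.
- **Monotone exploration.** Given a stop action and nonnegative rewards, $\exp(O(\sqrt H))$ episodes suffice at fixed width and action count. For general sizes we lose polynomial factors, and logarithmic factors in the exponent.
- **The value of additional policies.** With $M$ separately monotone policies, both exponents become $\sqrt{H/M}$.

## 2 Related Work

**Monotone and safe policy improvement.** Statewise improvement goes back to Howard (1960). Kakade and Langford (2002) guarantee improvement in expected return. Petrik et al. (2016) and Sharma et al. (2024) certify improvement over a baseline from a given model or dataset. Conservative exploration (Garcelon et al., 2020) constrains cumulative return relative to a fixed baseline. We instead compare each policy with all its predecessors at every state.

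**Obstacles to exploration.** Unconstrained tabular learning is polynomial (Kearns and Singh, 2002). Exponential obstacles are known for particular gradient methods (Agarwal et al., 2021; Li et al., 2021), and Mei et al. (2021) study premature commitment in on-policy updates. Closest in spirit, Jabbari et al. (2017) prove exponential lower bounds for learners that may never favor a worse action over a better one. Huang et al. (2022) bound the number of policy deployments, which is unlimited here. We know of no earlier superpolynomial lower bound or subexponential upper bound for our setting.

**Policy covers and blocks.** Layerwise exploration by mixtures of policies is standard (Du et al., 2019; Agarwal et al., 2020). Our upper bound uses that idea, the Markov representation of mixtures (Derman and Strauch, 1966), and a binary schedule in the style of Bentley and Saxe (1980). For policy learning with resets, Li (2026) balances uniform exploration inside blocks against a loss at each block boundary. Our simpler schedule strikes the same balance.

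## 3 Set up

A world has layers $\mathcal S_0,\dots,\mathcal S_{H-1}$ of $D$ states each, with $H\ge2$ and a fixed initial state $s_0$. Each of $A$ ordinary actions produces a reward in $[0,1]$ and either a state in the next layer or termination. The law of this outcome is unknown. An additional *stop* action ends the episode without reward.

A policy $\pi$ is Markov. We record only its probabilities for ordinary actions, so $\sum_a\pi(a\mid s)\le1$ and the zero policy always stops. Write $V^\pi,Q^\pi$ for its values, $J(\pi)=V^\pi(s_0)$, $J^*=\max_\pi J(\pi)$, and $d^\pi(s)$ for the probability of visiting $s$. Since rewards are nonnegative,
$$
\pi'\ge\pi\ \text{entrywise}\quad\Longrightarrow\quad V^{\pi'}\ge V^\pi\ \text{ and }\ d^{\pi'}\ge d^\pi. \tag{1}
$$

Before episode $n$, a learner holds policies $\pi_n^1,\dots,\pi_n^M$ and runs one of them from $s_0$. All its choices may depend on earlier episodes and internal randomness. It has no other evidence.

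**Definition 1 (Monotone learner).** Let $\beta\in(0,1]$. A learner is $(\beta,\delta)$-monotone if, in every world, with probability at least $1-\delta$,
$$
V^{\pi^m_{n'}}(s)\ge\beta\,V^{\pi^m_n}(s)\qquad\text{for all }m,\ s,\ n\le n'.
$$

A learner that updates only through closed-loop gates on these states, with certificates simultaneously valid except with probability $\delta$, is $(1,\delta)$-monotone. Insisting on a positive margin has a familiar consequence.

**Proposition 1 (Strict margins).** Suppose that in every world, with probability at least $1-\delta$, each policy change strictly increases the value at some state. Then there is a world with $J^*=1$ in which the first $N$ episodes contain a reward with probability at most $\delta+NMA^{-H}$.

Appendix A.1 gives the standard lock argument. Once zero margins are allowed, a lock is easy. The learner can try every action with probability $1/(AH)$, find the correct one, and give it the remaining probability. A lower bound for all monotone learners needs a different obstacle.

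## 4 Irreversibility

### 4.1 Promoted probability cannot be withdrawn

Until a reward is observed, any action might be the only one with positive value.

**Lemma 1 (No withdrawal).** Run a $(\beta,\delta)$-monotone learner in a world whose rewards are all zero. For every $N$, with probability at least $1-A\delta$, we have $\pi^m_{n'}\ge\beta\pi^m_n$ for all $m$ and all $n\le n'\le N$.

### 4.2 A block that forces an early commitment

Label both states and ordinary actions by $\{0,1,2\}$. To *redraw under $g$* is to choose the next state uniformly from the two labels other than $g$. For $k\ge2$, a block with hidden trap $\theta\in\{0,1,2\}$ has $k+2$ layers:

1. At the single entry state, action $g$ redraws under $g$.
2. In each of $k$ middle layers, action $g$ redraws under $g$ with probability $1/k$. Otherwise the label is unchanged.
3. In the last layer, state $\theta$ terminates the episode. Any ordinary action at another state *crosses* the block and leads to the next entry state.

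Always playing $\theta$ crosses with probability one. However, nothing about $\theta$ is observable before the last layer. Call a policy *open* on the block if it gets from the entry to the last layer with probability at least $2^{-k/2}$. This property does not depend on $\theta$.

**Lemma 2 (Permanent loss).** For every open policy $\pi$ there is a label $\vartheta(\pi)$ with the following property. If $\theta=\vartheta(\pi)$, every policy $\pi'\ge\beta\pi$ crosses the block with probability at most $1-\beta/400$.

### 4.3 The cost of many blocks

A chain of blocks leaves two options. Reaching a new trap without an open policy takes about $2^{k/2}$ episodes or more. Reaching it with an open policy risks a permanent loss, and these losses multiply over about $H/k$ blocks. The two costs balance at $k\approx\sqrt H$.

**Theorem 1 (Lower bound).** Let $D=A=3$, and consider any $(\beta,1/20)$-monotone learner with $M$ policies. Suppose it recommends an arbitrary policy after $N$ episodes, where
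$$
1\le N\le10^{-4}\exp\!\big(10^{-4}\sqrt{\beta H/M}\big).
$$
There is a world with $J^*=1$ in which, with probability at least $1/2$, the learner observes no reward and its recommendation has return at most $1/2$.

Appendix A gives the proofs. For comparison, an audit that can query any state identifies each intermediate trap with three queries.

## 5 Monotone Exploration

### 5.1 Three ways to add probability

By (1), adding probability needs no evidence. We must add enough to explore while preserving the ability to reach states discovered later.

A *completion* of $\pi$ is a policy $\nu\ge\pi$ that never stops. Define capacity and efficiency by
$$
\operatorname{cap}^\pi(s)=\max_{\nu\text{ completes }\pi}d^\nu(s),\qquad
\operatorname{eff}_t(\pi)=\max\{x\le1:\ d^\pi\ge x\operatorname{cap}^\pi\text{ on }\mathcal S_t\}.
$$
Adding probability can only lower capacity and raise efficiency.

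**Lemma 3 (Additions).** Each operation below produces a policy $\pi'\ge\pi$. It changes only layers before $v$ and uses only transitions out of those layers. Its capacity bound holds on every layer from $v$ onward.

(a) *Probe.* If $\pi$ vanishes on layer $v-1$, set every ordinary action probability there to $1/(AH)$. Then
$$\operatorname{cap}^{\pi'}\ge(1-1/H)\operatorname{cap}^\pi,\qquad \operatorname{eff}_v(\pi')\ge\operatorname{eff}_{v-1}(\pi)/(AH).$$

(b) *Seal.* There is $\pi'$ with $\operatorname{cap}^{\pi'}\ge\operatorname{cap}^\pi/D$ and $\operatorname{eff}_v(\pi')=1$.

(c) *Partial seal.* For $\eta\in(0,1)$ and $\mu=(\eta/(4D))^{D+1}$, there is $\pi'$ with
$$\operatorname{cap}^{\pi'}\ge(1-\eta)\operatorname{cap}^\pi,\qquad \operatorname{eff}_v(\pi')\ge\mu^{v-u+1}\operatorname{eff}_u(\pi)\quad\text{for all }u<v.$$

Probing each layer and sealing every $k$ layers already gives a subexponential bound. In a partial seal, $\mu$ does not depend on the number of layers. This removes the remaining logarithm from the exponent at fixed width.

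### 5.2 Progress and evidence cost

**Theorem 2 (Upper bound).** Let $D\ge2$, $1\le M\le H$ and $\varepsilon,\delta\in(0,1)$. Put $\Lambda=\min\{\log(AH),D\log D\}$. There is a $(1,\delta)$-monotone learner with $M$ policies, all initially zero, with the following guarantee. In every world, with probability at least $1-\delta$, all its policies are $\varepsilon$-optimal after
$$
\operatorname{poly}\!\big(D,A,H,\tfrac1\varepsilon,\log\tfrac1\delta\big)\,
\exp\!\Big(C\sqrt{(H/M)\,\Lambda\log D}\Big)
$$
episodes. Here $C$ is an absolute constant.

The learner builds a world model using only additions. It then applies the closed-loop gate of Zhu et al. backward through the layers (Appendix B).

Let $N^*(H,M)$ be the fewest episodes after which some $(\beta,1/20)$-monotone learner recommends a $1/4$-optimal policy with probability at least $3/4$ in every world.

**Corollary 1 (Minimax cost).** Fix $D,A\ge3$ and $\beta\in(0,1]$. There are constants $c,C'>0$ such that, for all $1\le M\le H$,
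$$
c\sqrt{H/M}-C'\ \le\ \log N^*(H,M)\ \le\ C'\big(\sqrt{H/M}+\log H\big).
$$
In particular, $N^*(H,1)=\exp(\Theta(\sqrt H))$, and polynomial learning requires $M=\Omega(H/\log^2H)$.

**Corollary 2 (Promotion by return).** Suppose the agent may draw one of $H$ policies uniformly at the start of each episode. With probability at least $1-\delta$, it can make this mixture $\varepsilon$-optimal in polynomially many episodes without ever lowering its expected return.

Corollary 2 is essentially a policy-cover construction. Together with Theorem 1, it shows a superpolynomial gap between promoting mixtures by their return and gating one Markov policy state by state.

## 6 Conclusion

When an agent must collect its own evidence, a strictly positive gate can need exponentially many episodes. With a stop action and nonnegative rewards, allowing zero margins reduces the cost to $\exp(\Theta(\sqrt H))$ at fixed width and action count. No sharper certificate can improve this order while keeping a single Markov policy monotone at every state.

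The lower bound permits any fixed relative loss of value. It does not cover an additive tolerance, general history-dependent policies, or an external audit. We count episodes rather than computation, and the optimal dependence on $D$ and $\beta$ remains open.

## A Irreversibility: Full Derivations

### A.1 Strict margins

**Proof of Proposition 1.** Draw a secret sequence of $H$ ordinary actions uniformly. A wrong action terminates the episode, and the whole sequence earns reward one.

First remove this reward. All values are then zero, so with probability at least $1-\delta$ no policy changes. Each initial policy plays the secret with probability at most $A^{-H}$, averaged over secrets. Hence the secret is played within $N$ episodes with probability at most $\delta+NMA^{-H}$. The runs with and without the reward coincide until it is played. Some secret achieves at most the average. ∎

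### A.2 No withdrawal

**Proof of Lemma 1.** Fix an ordinary action $a$ and $\eta\in(0,1)$. Perturb the world so that $a$ pays an independent Bernoulli$(\eta^{t+1})$ reward in layer $t$. In the perturbed world, every policy and every $s\in\mathcal S_t$ satisfy
$$
\eta^{t+1}\pi(a\mid s)\le V^\pi(s)\le\eta^{t+1}\big(\pi(a\mid s)+H\eta\big).
$$
Definition 1 is therefore violated there on the event
$$
G_\eta=\big\{\exists\,m,\ s,\ n\le n'\le N:\ \pi^m_{n'}(a\mid s)<\beta\pi^m_n(a\mid s)-H\eta\big\}.
$$
The first $N$ episodes of the two worlds can be coupled to agree except with probability $NH\eta$. In the original world, then, $\mathbb P(G_\eta)\le\delta+NH\eta$. The events $G_\eta$ increase as $\eta\downarrow0$. Take this limit and sum over $a$. ∎

### A.3 One block

**Proof of Lemma 2.** At least $k/2$ middle layers contain a state where $\pi$ acts with probability at least $1/2$. Otherwise $\pi$ would reach the last layer with probability less than $2^{-k/2}$.

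In each such layer $t$, choose a state $i_t$ and an action $g_t$ that has probability at least $1/6$ there. At least one label lies outside $\{i_t,g_t\}$. By pigeonhole, one label $\vartheta(\pi)$ lies outside $\{i_t,g_t\}$ for all $t$ in a set $\mathcal T$ of at least $k/6$ layers.

Let $\theta=\vartheta(\pi)$ and $\pi'\ge\beta\pi$. Completing $\pi'$ can only increase its crossing probability, so assume it never stops. Condition on its entry action $g$.

If $g\ne\theta$, it starts at $\theta$ and is never redrawn with probability $\frac12(1-1/k)^k\ge\frac18$.

If $g=\theta$, consider for each $t\in\mathcal T$ the following event. The first label is $i_t$, the only middle-layer redraw occurs at $t$, the action there is $g_t$, and the redraw produces $\theta$. These events are disjoint, and each ends in the trap. Their total probability is at least
$$
\frac k6\cdot\frac12\cdot\frac1k\Big(1-\frac1k\Big)^{k-1}\cdot\frac\beta6\cdot\frac12\ \ge\ \frac{\beta}{144e}\ \ge\ \frac\beta{400}.\qquad∎
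$$

### A.4 The chain of blocks

**Proof of Theorem 1.** Put
$$
k=\lfloor\sqrt{\beta H/M}\rfloor,\qquad B=\lfloor H/(k+2)\rfloor,\qquad u=\lceil B/(6M)\rceil.
$$
The hypothesis on $N$ gives $k\ge2$ and $Ne^{-k/9600}\le1/40$. Also $B\ge H/(4k)$, so $B\ge k/4$ and $\beta u\ge k/24$.

Concatenate $B$ blocks with independent uniform traps $\theta_1,\dots,\theta_B$. Crossing the last block ends the episode, and leftover states are unreachable. For now, all rewards are zero.

Let $\tau_j$ be the first episode that reaches the last layer of block $j$. We may postpone drawing $\theta_j$ until that moment. Let $X_j$ indicate that $\theta_j=\vartheta(\pi)$, where $\pi$ is that episode's policy restricted to block $j$. Set $\vartheta(\pi)=0$ if $\pi$ is not open.

The policy is chosen before $\theta_j$ is drawn, so $X_j$ is Bernoulli$(1/3)$ given the past. Use fresh Bernoulli$(1/3)$ variables for blocks with $\tau_j>N$. Then $X_1,\dots,X_B$ are independent.

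Consider four events during the first $N$ episodes.

1. *The conclusion of Lemma 1 fails.* This has probability at most $3/20$.
2. *An episode reaches the last layer of a block on which its policy is not open.* It must then do so in the first such block. The probability is at most $N2^{-k/2}\le1/40$.
3. *An episode crosses at least $u-1$ blocks on which its policy has crossing probability at most $1-\beta/400$.* Given the traps and the episode's policy, these blocks are fixed, and the first $u-1$ must all be crossed. The probability is at most $N(1-\beta/400)^{u-1}\le2Ne^{-k/9600}\le1/20$.
4. *We have $\sum_jX_j<B/6$.* By Hoeffding's inequality, the probability is at most $e^{-B/18}\le e^{-k/72}\le1/40$.

Suppose $\tau_B\le N$ and events 1, 2 and 4 do not occur. Then some policy index $m$ was used in episode $\tau_j$ for at least $u$ blocks $j$ with $X_j=1$. Let $j^*$ be the last of these blocks.

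For each earlier one, $\pi^m_{\tau_j}$ is open on block $j$ and $\pi^m_{\tau_{j^*}}\ge\beta\pi^m_{\tau_j}$. By Lemma 2, the policy $\pi^m_{\tau_{j^*}}$ crosses block $j$ with probability at most $1-\beta/400$. Episode $\tau_{j^*}$ crosses all these blocks, so event 3 occurs. Consequently
$$
\mathbb P(\tau_B\le N)\le\tfrac3{20}+\tfrac1{40}+\tfrac1{20}+\tfrac1{40}=\tfrac14.
$$

Now draw $a^*\in\{0,1,2\}$ uniformly, and pay reward one for crossing the last block with final action $a^*$. Every resulting world has $J^*=1$. On $\{\tau_B>N\}$, the run coincides with the rewardless run and is independent of $a^*$.

For fixed traps, the returns of any recommendation sum to at most one over the three choices of $a^*$. At most one of them exceeds $1/2$. Thus the asserted event has average probability at least $\frac34\cdot\frac23=\frac12$. Some choice of $\theta_1,\dots,\theta_B,a^*$ achieves at least the average. ∎

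## B Monotone Exploration: Full Derivations

### B.1 Additions

Given policies $\nu_1,\dots,\nu_K$, define their *merge* $\sigma$ at $s$ as the average of the $\nu_i(\cdot\mid s)$ with weights proportional to $d^{\nu_i}(s)$. Use equal weights if these all vanish. Induction over layers gives the identity of Derman and Strauch (1966):
$$
d^\sigma=\frac1K\sum_i d^{\nu_i}. \tag{2}
$$

For $f:\mathcal S_v\to[0,\infty)$, let $F_\pi(f)$ be the maximum of $\langle d^\nu,f\rangle=\sum_{y\in\mathcal S_v}d^\nu(y)f(y)$ over completions $\nu$ of $\pi$. For a state $z$ in layer $v$ or later, let $f_z(y)$ be the largest probability of reaching $z$ from $y$ under a completion. Dynamic programming gives
$$
\operatorname{cap}^\pi(z)=F_\pi(f_z). \tag{3}
$$
Changing $\pi$ before layer $v$ does not change $f_z$.

**Proof of Lemma 3(a).** Let $\nu$ complete $\pi$. Replacing it on layer $v-1$ by $(1-1/H)\nu+1/(AH)$ gives a completion of $\pi'$, which proves the capacity bound. For $y\in\mathcal S_v$,
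$$
d^{\pi'}(y)\ge\frac{\operatorname{eff}_{v-1}(\pi)}{AH}\sum_{s\in\mathcal S_{v-1}}\operatorname{cap}^\pi(s)\max_aP(y\mid s,a)\ge\frac{\operatorname{eff}_{v-1}(\pi)}{AH}\operatorname{cap}^\pi(y).
$$
Since $\operatorname{cap}^{\pi'}\le\operatorname{cap}^\pi$, the efficiency bound follows. ∎

**Proof of Lemma 3(b).** For each $y\in\mathcal S_v$, choose a completion attaining $\operatorname{cap}^\pi(y)$. Before layer $v$, let $\pi'$ be their merge. It dominates $\pi$ and never stops there, so $\operatorname{eff}_v(\pi')=1$. By (2), every $f\ge0$ satisfies
$$
F_{\pi'}(f)\ge\frac1D\sum_y\operatorname{cap}^\pi(y)f(y)\ge\frac1DF_\pi(f).
$$
Apply (3). ∎

**Proof of Lemma 3(c).** Ignore states of $\mathcal S_v$ with zero capacity. Put $L=\lceil2D/\eta\rceil$, and let $\mathcal F$ be the set of functions with $f(y)\operatorname{cap}^\pi(y)\in\{0,1,\dots,L\}$ for every $y$. Its size $K$ is at most $(4D/\eta)^D$, so $\mu K\le\eta/2$.

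For each $f\in\mathcal F$, backward induction gives a completion $\nu_f$ that maximizes the terminal payoff $f$ from every earlier state. Let $U_f$ be its value, with $U_f=f$ on $\mathcal S_v$. For a probability vector $p\ge\pi(\cdot\mid s)$, define
$$
g_f(s,p)=U_f(s)-\sum_{a,s'}p(a)P(s'\mid s,a)U_f(s').
$$
This is nonnegative, affine in $p$, and zero at $\nu_f(\cdot\mid s)$. For every completion $\nu$, telescoping gives
$$
F_\pi(f)-\langle d^\nu,f\rangle=\sum_{s\text{ before }v}d^\nu(s)\,g_f\big(s,\nu(\cdot\mid s)\big). \tag{4}
$$

We now define $\sigma$ and the policies
$$
\widetilde\nu_f=(1-\mu)\nu_f+\mu\sigma
$$
together, proceeding forward through the layers. At $s$, let $\sigma$ be the average of the $\nu_f$ with weights proportional to $d^{\widetilde\nu_f}(s)$, or equal weights if these vanish. The weights depend only on earlier layers, so this is well defined.

The same weighted average of the $\widetilde\nu_f$ is again $\sigma$. Hence $\sigma$ is their merge, and (2) gives $d^{\widetilde\nu_f}\le Kd^\sigma$. Apply (4) first to $\widetilde\nu_f$ and then to $\sigma$:
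$$
\begin{aligned}
F_\pi(f)-\langle d^{\widetilde\nu_f},f\rangle
&=\mu\sum_sd^{\widetilde\nu_f}(s)\,g_f(s,\sigma)\\
&\le\mu K\sum_sd^\sigma(s)\,g_f(s,\sigma)\le\frac\eta2F_\pi(f).
\end{aligned} \tag{5}
$$

Set $\pi'=(1-\mu)\pi+\mu\sigma$ before layer $v$. There we have $\pi\le\pi'\le\widetilde\nu_f$, so (5) gives $F_{\pi'}(f)\ge(1-\eta/2)F_\pi(f)$ for $f\in\mathcal F$.

Scale an arbitrary nonzero $f\ge0$ so that $\max_yf(y)\operatorname{cap}^\pi(y)=L$. Then $F_\pi(f)\ge L$. Rounding $f$ down into $\mathcal F$ lowers $F_\pi$ by at most $D\le\eta L/2$. Thus $F_{\pi'}(f)\ge(1-\eta)F_\pi(f)$, and (3) gives the capacity bound.

Finally, apply (5) to $f=\mathbf 1_y/\operatorname{cap}^\pi(y)$. It yields
$$
d^\sigma(y)\ge\operatorname{cap}^\pi(y)/(2K)\ge\mu\operatorname{cap}^\pi(y).
$$
On layer $u$ we have $d^{\pi'}\ge d^\pi\ge\operatorname{eff}_u(\pi)\,d^\sigma$. On layers $u,\dots,v-1$ we have $\pi'\ge\mu\sigma$. Therefore $d^{\pi'}(y)\ge\operatorname{eff}_u(\pi)\,\mu^{v-u+1}\operatorname{cap}^\pi(y)$. ∎

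### B.2 The schedule

**Proof of Theorem 2.** We construct a world model one layer at a time and never revise a finished layer. Hats denote quantities in this model. All additions are computed in the model, and by (1) they lower no true value.

Put $h=\lceil H/M\rceil$ and fix a block length $k$. For $t=0,\dots,H-1$, write $t=(m-1)h+i$ with $0\le i<h$, and put $\ell=i\bmod k$. Apply these steps to policy $m$:

1. If $\ell=0$, seal with $v=t$. This does nothing when $t=0$.
2. In the *refined* schedule, which uses $k=2^q$, also treat $\ell>0$. Let $2^j$ be the largest power of two dividing $\ell$, and partially seal with $v=t$ and $\eta=4^{j-q}$.
3. Probe layer $t$, run the policy, and estimate that layer as in Appendix B.3.

We claim that the policy $\pi$ run at step 3 satisfies
$$
\widehat d^\pi(s)\,\pi(a\mid s)\ge\lambda\max_\nu\widehat d^\nu(s)\qquad(s\in\mathcal S_t) \tag{6}
$$
for every ordinary action $a$, where
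$$
1/\lambda\le8DAH\exp\!\big(O(\sqrt{h\Lambda\log D})\big). \tag{7}
$$

*Capacity.* The policy starts at zero, where its capacity is $\max_\nu\widehat d^\nu$. The probes together retain a fraction at least $(1-1/H)^H\ge1/4$. Each of at most $\lceil h/k\rceil$ blocks has one seal. The parameters of its partial seals sum to at most
$$
\sum_{j<q}2^{q-j-1}4^{j-q}<\tfrac12.
$$
Hence capacity on layer $t$ retains a fraction at least $\frac14(2D)^{-\lceil h/k\rceil}$.

*Efficiency in the simple schedule.* Omit step 2. Lemma 3(a,b) gives $\operatorname{eff}_t\ge(AH)^{-(k-1)}$. Including the action probability $1/(AH)$, we obtain (6) with $1/\lambda=4(2D)^{\lceil h/k\rceil}(AH)^k$. Taking $k=\lceil\sqrt{h\log D/\log(AH)}\,\rceil$ gives (7) with $\log(AH)$ in place of $\Lambda$.

*Efficiency in the refined schedule.* Apply Lemma 3(c) with $u=t-2^j$, which removes the lowest nonzero binary digit of $\ell$. Repeat until the sealed layer is reached. Efficiencies never decrease, and each $j$ occurs at most once. Thus
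$$
\log\frac1{\operatorname{eff}_t}\le\sum_{j<q}2^{j+1}(D+1)\log\!\big(4^{q-j+1}D\big)\le21\,kD\log D.
$$
Take $k$ to be the largest power of two not exceeding $\max\{1,\sqrt{h/D}\}$. If $k=1$, then $\operatorname{eff}_t=1$. In either case, the logarithms of the capacity and efficiency losses are $O(\sqrt{hD}\log D)$. This gives (7) with $D\log D$ in place of $\Lambda$.

We use whichever schedule gives the larger $\lambda$.

### B.3 The learned world model

Set
$$
\alpha=\frac{\varepsilon}{16DH^3},\qquad n_0=\Big\lceil\alpha^{-2}\log\frac{5AD^2H}{\delta}\Big\rceil.
$$
Call $s\in\mathcal S_t$ *covered* if $\max_\nu\widehat d^\nu(s)\ge\alpha$. This depends only on earlier layers.

At step 3, run $\lceil2n_0/(\lambda\alpha)\rceil$ episodes. For each covered state and ordinary action, retain the first $n_0$ observations. If there are too few, make no further updates.

Let $\widehat r$ be the empirical mean reward. For each successor, including termination, let $\widehat P$ be its empirical frequency minus $\alpha$, truncated at zero. Assign the remaining probability, at most $(D+1)\alpha$, to a terminal outcome called *unknown*. At uncovered states, every ordinary action has reward zero and leads to unknown.

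Call a layer *accurate* if it yields enough observations and all its empirical frequencies and means are within $\alpha$ of the truth. On accurate layers, $\widehat P\le P$ for all real outcomes.

If the earlier layers are accurate, true visit probabilities dominate those of the model. By (6), each covered pair is then visited with probability at least $\lambda\alpha$ per episode. Chernoff's and Hoeffding's inequalities bound the probability of any inaccurate layer by
$$
HDA\big(e^{-n_0/4}+2(D+2)e^{-2n_0\alpha^2}\big)\le\delta.
$$
Assume from now on that all layers are accurate. The total of $H\lceil2n_0/(\lambda\alpha)\rceil$ episodes satisfies the stated bound, by (7) and $h\le2H/M$.

Let $w(s)$ be the largest model probability of ending in unknown from $s$. There are at most $DH$ uncovered states, each reached with probability below $\alpha$. Therefore
$$
w(s_0)\le DH\alpha+H(D+1)\alpha\le3DH\alpha.
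$$

Because $\widehat P\le P$, true and model trajectories can be coupled to agree until the model produces unknown. Starting from $(s,a)$, their expected rewards in any one layer differ by at most $\alpha+w(s)$. Hence, simultaneously for all policies $\nu$,
$$
|Q^\nu(s,a)-\widehat Q^\nu(s,a)|\le b(s):=H\big(\alpha+w(s)\big). \tag{8}
$$

Let $\pi^*$ be an optimal policy that never stops. The same coupling gives
$$
\sum_{s\in\mathcal S_t}d^{\pi^*}(s)w(s)\le\sum_{s\in\mathcal S_t}\widehat d^{\pi^*}(s)w(s)+\widehat{\mathbb P}^{\pi^*}(\text{unknown before layer }t)\le w(s_0).
$$
The last inequality holds because the middle expression is the probability of unknown under a particular policy: follow $\pi^*$ until layer $t$, then maximize that probability. Summing over layers,
$$
\sum_sd^{\pi^*}(s)\,b(s)\le4DH^3\alpha. \tag{9}
$$

### B.4 The final promotion

For each of the learner's policies $\pi$, construct $\nu$ backward through the layers. At $s$, play an ordinary action maximizing $\widehat Q^\nu(s,\cdot)$ if
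$$
\max_a\widehat Q^\nu(s,a)-\sum_a\pi(a\mid s)\widehat Q^\nu(s,a)>2b(s).
$$
Otherwise keep $\pi(\cdot\mid s)$. In both cases, (8) gives
$$
V^\nu(s)\ge\sum_a\pi(a\mid s)Q^\nu(s,a),\qquad V^\nu(s)\ge\max_aQ^\nu(s,a)-4b(s).
$$
The first inequality and backward induction show that $V^\nu\ge V^\pi$ at every state. The second, the performance-difference identity and (9) give
$$
J^*-J(\nu)\le4\sum_sd^{\pi^*}(s)\,b(s)\le16DH^3\alpha=\varepsilon.
$$
Replace $\pi$ by $\nu$ and make no further updates. Monotonicity and $\varepsilon$-optimality both hold whenever all layers are accurate. This proves Theorem 2. ∎

### B.5 Consequences

**Proof of Corollary 1.** Theorem 1 extends to larger $D$ and $A$ by adding unreachable states and actions that behave like stopping. This gives the lower bound. The upper bound is Theorem 2 with $\varepsilon=1/4$, $\delta=1/20$ and $\Lambda\le D\log D$. ∎

**Proof of Corollary 2.** Take $M=H$. The exponential factor in Theorem 2 is then at most $\exp(C\sqrt{\log(AH)\log D})\le(DAH)^C$. Drawing the policy index uniformly in every episode replaces $\lambda$ by $\lambda/H$ in Appendix B.3. The mixture has return $H^{-1}\sum_mJ(\pi^m_n)$, which is nondecreasing whenever all layers are accurate. ∎
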